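# Service Order Sets the Cost of Learning in Queueing Systems with Uncertain Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the platform of Hsu, Xu, Lin and Bell, whose clients have unknown payoff vectors and bring $N$ tasks on average, when every task must join a server's queue as soon as it is released. With known payoffs, the order in which a server takes its tasks does not affect the long-run payoff. We show that with unknown payoffs it determines the best achievable payoff gap. For every service order that selects tasks by their relative position in the queue, we give a formula for the minimax gap, accurate to a factor $O(\sqrt{\log N})$. The gap does not vanish under first-in-first-out service. Up to the logarithmic factor, it is $N^{-1/3}$ under random order and $N^{-1/2}$ under last-in-first-out. Every exponent in $[0,1/2]$ occurs. The lower bounds hold for all assignment policies, including those that know all system statistics. We also show that, as its parameter $V$ grows, the standard queue-length based policy can converge to the assignment that *minimizes* payoff.

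## 1 Introduction

A service platform that assigns tasks to servers uses queues to absorb fluctuations in demand. It also learns what each client needs from the payoffs of her completed tasks. These activities conflict, because a task reveals nothing while it waits.

**Prior Work on Payoff-Feedback Delay:** Hsu, Xu, Lin and Bell [HXLB18] identified this conflict. They considered a policy that takes one task per slot from each client and sends it to the server with the best optimistic payoff estimate, net of a queue-length penalty. This policy performed poorly in their simulations, which they attributed to delayed feedback. Their own algorithm holds tasks at the clients and keeps the server queues empty. Its long-run payoff gap can be made $O(\sqrt{\log N/N})$.

That remedy is unavailable when tasks are generated in real time and must be assigned on release. We ask what can be achieved in that case, and in particular: *how does the cost of learning depend on the order in which servers work through their queues?* For given assignments, the order changes neither queue lengths nor throughput. It changes only whose payoffs are revealed first.

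**Our Contributions:** We describe a service order by the probability $F(u)$ that the next task served lies in the newest fraction $u$ of the queue. We prove that the minimax payoff gap is, within a factor $O(\sqrt{\log N})$, the unique solution $G\in(0,1]$ of

$$G=\sup_{0<x\le 1}\frac{x}{\sqrt{1+NxF(xG)}}. \tag{1}$$

One algorithm attains this rate for every $F$.

Random order illustrates the mechanism. Queues of length $V$ lose about $N/V$ per slot to fluctuations in demand. A client who has placed $s$ consecutive tasks in such a queue has seen about $s^2/V$ payoffs, so she is uninformed for $\sqrt V$ of her $N$ slots. Balancing $N/V$ against $\sqrt V/N$ gives $N^{-1/3}$. Our lower bound shows that no policy escapes this balance.

We also analyze the queue-length based policy of [HXLB18] itself. Under last-in-first-out service it recovers the $O(\sqrt{\log N/N})$ gap. Under first-in-first-out or random order, it can keep a worthless server fully occupied, because that server's queue prevents clients from discovering that it is worthless.

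Section 2 gives the model and Section 3 discusses related approaches. Section 4 presents the algorithm and results, Section 5 evaluates (1), and Section 6 contains the main proofs.

## 2 System Model

Time is slotted, and the system is empty before slot 1. In each slot a client arrives with probability $\lambda/N<1$, where $N\ge4$. She belongs to class $i$ with probability $\rho_i$ and has a geometric number $a\ge1$ of tasks, with mean $N$. All these variables are independent. Server $j\in\{1,\dots,J\}$ can serve $\mu_j$ tasks per slot, where $\mu_j$ is a positive integer. We assume $\lambda<\mu=\sum_j\mu_j$. A class-$i$ task served by server $j$ yields an independent Bernoulli payoff with mean $C^*_{ij}$, which is observed at the end of the slot of service.

As in Section 5.1 of [HXLB18], a client releases one task in each of $a$ consecutive slots, starting on arrival. She is *active* during these slots, and $n(t)$ is the number of active clients. A policy assigns each task to a server immediately and irrevocably. It observes neither class labels nor future arrivals and departures. If $A_j(t)$ tasks join server $j$ in slot $t$, then

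$$q_j(t+1)=[q_j(t)+A_j(t)-\mu_j]_+ .$$

We write $|q|=\sum_jq_j$.

The tasks at a server are ranked from newest (rank 1) to oldest. Tasks that join in the same slot form a *batch* and are ranked uniformly at random among themselves. For each service, with $q$ tasks waiting, the server draws an independent $W\in[0,1]$ with distribution function $F$ and serves rank $\max\{1,\lceil Wq\rceil\}$. Thus

$$\mathbb P\{\text{one of the } r \text{ newest tasks is served}\}=F(r/q),\qquad r=1,2,\dots \tag{2}$$

First-in-first-out (FIFO) is $W=1$, last-in-first-out (LIFO) is $W=0$, and random order is uniform $W$. We assume nothing about $F$, which may also depend on $N$.

Let $R_T$ be the expected payoff of the tasks served in slots $1,\dots,T$, divided by $T$. The benchmark is that of [HXLB18]:

$$R^*=\max\Big\{\lambda\sum_{i,j}\rho_ip_{ij}C^*_{ij}\ :\ p\ge0,\ \sum_jp_{ij}=1,\ \lambda\sum_i\rho_ip_{ij}\le\mu_j\Big\}. \tag{3}$$

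## 3 Related Approaches and Their Limitations

**Learning About Transient Clients:** The algorithm of [HXLB18] eliminates server queues. Johari, Kamble and Kanoria [JKK21] obtain sharp $\log N/N$ regret in a continuum model with known class statistics and no server queues. Neither analysis determines what is achievable when feedback must pass through a queue.

**Learning Persistent Parameters:** Kim and Vojnović [KV21] and van Kempen et al. [KSSW24] learn payoffs in queueing systems with observable job classes. Fu and Modiano [FM20] learn utility functions from feedback delayed by FIFO queues, and Joulani, György and Szepesvári [JGS13] treat delayed feedback in online learning. In these models, late feedback still improves later decisions. In ours, feedback on a client's class is useful to her only while she is active.

**Queue-Length Based Control:** Our drift argument follows the drift-plus-penalty method [Nee10]. The principle that near-optimal control can require long queues goes back to Berry and Gallager [BG02]. Huang, Moeller, Neely and Krishnamachari [HMNK13] showed that LIFO gives most packets a short delay under backpressure. This is the closest precedent for our use of the service order. Their costs are known, so the order does not affect the utility achieved.

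## 4 Dynamic Assignment under a Given Service Order

### 4.1 Assignment in Runs at Arrival-Time Prices

Consider a client who has released $h$ tasks in earlier slots. We call $h$ her *age*. Suppose that $f_j$ of her payoffs have been received from server $j$, with average $\overline C_j$. Her truncated upper confidence bound is

$$C_j=\min\Big\{1,\ \overline C_j+\sqrt{2\log h/f_j}\Big\},\qquad C_j=1\text{ if }f_j=0. \tag{4}$$

The *queue-length based policy* of [HXLB18] sends each task to a maximizer of $C_j-q_j(t)/V$. That paper does not specify how waiting tasks enter the estimate. We count only received payoffs, so that (4) is a valid confidence bound. Ties are broken by server index.

> **Algorithm 1.** For a client who arrives in slot $t$:
>
> 1. Record the prices $\pi_j=q_j(t)/V$ and keep them fixed.
> 2. Select a server $j$ that maximizes $C_j-\pi_j$.
> 3. If this is her $r$-th selection of $j$, send her next $2^r$ tasks there. Call these tasks a *run*. Return to Step 2 while she remains active.

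Geometrically growing runs are borrowed from UCB2 [ACBF02]. Here they ensure that each of the newest batches contains one of the client's tasks, which lets us handle an arbitrary $F$.

### 4.2 Main Results

For $V\ge N$, define

$$\psi(V)=\sup_{0<s\le N}\frac{s/N}{\sqrt{1+sF(s/V)}}.$$

For all $s,Q>0$,

$$\frac{s}{\sqrt{1+sF(s/Q)}}\le\theta N\psi(V),\qquad \theta=\max\{1,s/N,Q/V\}. \tag{5}$$

Indeed, $s'=s/\theta$ satisfies $s'\le\min\{s,N\}$ and $s'/V\le s/Q$.

The function $\psi$ is nondecreasing, and (5) gives $\psi(\theta V)\le\theta\psi(V)$ for $\theta\ge1$. It is therefore continuous. Since $0<\psi\le1$, there is a unique $V^*\ge N$ with $\psi(V^*)=N/V^*$. This common value is the solution $G$ of (1).

Below, $\beta$ denotes constants that depend only on $\lambda$ and $\mu$. They do not depend on $F$, $N$, $V$, $T$ or the client classes.

**Theorem 1.** *For every $F$, $V\ge N$ and $T\ge1$, Algorithm 1 satisfies*

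$$\frac1T\sum_{t=1}^T\mathbb E|q(t)|\le\frac{12\mu^3V}{\mu-\lambda}$$

*and*

$$R^*-R_T\le\frac{5\mu^2N}{V}+\beta\sqrt{\log N}\,\psi(V)+6\mu\sqrt{\frac{JV}{T}}.$$

*In particular, with $V=V^*$ the long-run gap is at most $\beta\sqrt{\log N}\,G$.*

The algorithm uses $N$ and $F$ only through the choice of $V$.

For the converse, take three servers with $\mu_j=1$ and four equally likely classes with payoff vectors

$$(\tfrac12\pm\epsilon,\ \tfrac12,\ 0),\qquad(\tfrac12,\ \tfrac12\pm\epsilon,\ 0),\qquad 0<\epsilon\le\tfrac14. \tag{6}$$

**Theorem 2.** *There are absolute constants $\kappa,\delta\in(0,1)$ with the following property. Suppose that*

$$0<s\le N\le V,\qquad 16\epsilon^2sF(s/V)\le1,\qquad 2-\delta N/V\le\lambda\le2.$$

*On instance (6), every policy, even one that knows all its parameters, satisfies*

$$R^*-R_T\ge\kappa\min\{N/V,\ \epsilon s/N\}\qquad\text{for all }T\ge V^2/(\delta N).$$

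*In particular, for every $F$ and $N$, with $\lambda=2$ and a suitable $\epsilon$, the long-run gap of every policy is at least $\kappa G/8$.*

The last assertion follows by taking $V=V^*$, an $s$ that attains half the supremum defining $\psi(V^*)$, and $\epsilon=\frac14(1+sF(s/V^*))^{-1/2}$.

The next two results concern the queue-length based policy, without runs or fixed prices.

**Theorem 3.** *For $V\ge N$, the queue-length based policy satisfies $R^*-R_T\le\beta(N/V+\omega+\sqrt{V/T})$, where*

*(a) $\omega=\sqrt{\log N/(\eta N)}$ if $F(0)=\eta>0$;*

*(b) $\omega=(\log N)^{3/2}\sqrt V/N$ under random order.*

LIFO therefore recovers the long-run rate of the utility-guided algorithm in [HXLB18]. Our constants are independent of the classes, although our transient term decays more slowly in $T$. When $F(0)=0$, however, a large $V$ can be as harmful as possible.

**Theorem 4.** *Suppose that $F(0)=0$ and $1<\lambda\le2$. Take two servers with $\mu_2=1$ and one class with payoff vector $(\frac12,0)$. If $\mu_1$ and $N$ are sufficiently large, depending only on $\lambda$, then the queue-length based policy satisfies*

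$$\lim_{V\to\infty}\limsup_{T\to\infty}R_T=\frac{\lambda-1}{2}.$$

*This is the minimum of the objective in (3) over its feasible set, whereas $R^*=\lambda/2$.*

The ratio of these payoffs tends to zero as $\lambda\downarrow1$. Theorem 4 gives a rigorous form of the vicious cycle anticipated in [HXLB18].

## 5 Examples of Service Orders

If each service is LIFO with probability $\eta$ and FIFO otherwise, then $F=\eta$ on $[0,1)$ and $G=(1+\eta N)^{-1/2}$.

Next let $F(u)=u^\alpha$. For integer $\alpha$, the server samples $\alpha$ waiting tasks with replacement and serves the oldest. Within a factor $\sqrt2$, the quantity $N\psi(V)$ is the supremum of $\min\{s,\ s^{(1-\alpha)/2}V^{\alpha/2}\}$ over $s\le N$. This is attained at $s=N$ if $\alpha\le1$, and at $s=\min\{N,V^{\alpha/(1+\alpha)}\}$ if $\alpha\ge1$. Solving $\psi(V)=N/V$ gives:

| Service order | Order of $G$ |
|---|---|
| LIFO | $N^{-1/2}$ |
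| $F(u)=u^\alpha$, $0<\alpha\le1$ | $N^{-1/(2+\alpha)}$ |
| Random order | $N^{-1/3}$ |
| $F(u)=u^\alpha$, $\alpha\ge1$ | $N^{-1/(1+2\alpha)}$ |
| FIFO | $1$ |

Random order separates two regimes. For $\alpha<1$, estimation error over a client's whole stay dominates. For $\alpha>1$, the wait for her first payoffs dominates.

For $\alpha\ge1$, the lower bound holds on one instance for all $N$: take $\epsilon=1/4$ and $s=V^{\alpha/(1+\alpha)}$, with $V=N^{1+1/(1+2\alpha)}$. For FIFO, take $\epsilon=1/4$, $V=N$ and $s=N/2$. This gives a constant gap for every $\lambda\in[2-\delta,2]$.

Finally, for a fixed order, *$G\to0$ as $N\to\infty$ if and only if $F(u)>0$ for all $u>0$.* To see this, note that $G\le g$ exactly when $\psi(N/g)\le g$, for $0<g<1$. If $F(g)=0$, then $\psi(N/g)=1$. If $F(g^2)>0$, then $\psi(N/g)\le\max\{g,(NgF(g^2))^{-1/2}\}$, which equals $g$ for large $N$.

## 6 Proofs

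We prove Theorems 1 and 2 here, and Theorems 3 and 4 in the Appendix.

### 6.1 Notation and Standard Bounds

Let $V\ge N$, and let the policy be either Algorithm 1 or the queue-length based policy. For a client arriving in slot $t_0$ with $a$ tasks and payoff vector $(c_j)$, we use the following notation.

| Symbol | Meaning |
|---|---|
| $\pi_j$ | $q_j(t_0)/V$ |
| $M$ | number of clients, including her, active during any part of her stay |
| $D\le Ma$ | number of tasks released by all clients during her stay |
| $Q$ | $\sum_jq_j(t_0)+D$, a bound on every queue during her stay |
| $\ell$ | $1+\log a$ |
| $\Delta_j$ | $\max_k(c_k-\pi_k)-(c_j-\pi_j)$ |
| $\mathcal R$ | sum of $\Delta_j$ over her tasks, where $j$ is the assigned server |

Let $\mathbb E_0$ denote expectation given all arrival times, task counts and classes, and the history before $t_0$. For a quantity $\xi$ attached to each client, let $\langle\xi\rangle$ be its expected sum over clients arriving by slot $T$, divided by $\lambda T/N$. This is an expectation under a probability measure.

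During her stay, a queue grows by at most $D$ and shrinks by at most $\mu a$. Hence every selection $j$ made for her satisfies

$$C_j-\pi_j\ge C_k-\pi_k-\zeta\quad\text{for all }k, \tag{7}$$

where $\zeta=0$ for Algorithm 1 and $\zeta=(D+\mu a)/V$ for the queue-length based policy.

The count $n(t)$ is a sum of independent indicators with total mean at most $\lambda$. Since $\mathbb E[D\mid a]\le(1+\lambda)a$ and $\mathbb Ea^2\le2N^2$,

$$\mathbb En(t)^2\le2\mu^2,\qquad\frac\lambda N\langle aD\rangle\le4\mu^2N,\qquad\frac\lambda N\langle a\zeta\rangle\le\frac{6\mu^2N}{V}. \tag{8}$$

Generate her payoffs at each server as an i.i.d. sequence, revealed in order of service. Call age $h\ge1$ *bad* if, for some $j$ and some $1\le f\le h$, the mean of the first $f$ payoffs at $j$ differs from $c_j$ by more than $\sqrt{2\log h/f}$. Hoeffding's inequality bounds the probability of this by $2J/h^3$.

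At all other ages, $0\le C_j-c_j\le4\sqrt{\ell/(1+f_j)}$ for every $j$. By (7), a selected server therefore satisfies

$$\Delta_j\le\zeta+\begin{cases}2&\text{at a bad age},\\4\sqrt{\ell/(1+f_j)}&\text{otherwise}.\end{cases} \tag{9}$$

We also use the Chernoff bound: if each of $k$ trials succeeds with conditional probability at least $p$ given the past, then

$$\mathbb P\{\text{fewer than }kp/2\text{ successes}\}\le e^{-kp/8}. \tag{10}$$

When trials are available only while a side condition holds, we count the missing trials as successes.

### 6.2 From the Payoff Gap to the Regret of One Client

**Lemma 5.** *Under either policy,*

$$\tfrac12\mathbb E\|q(T+1)\|_2^2+\Big(1-\frac\lambda\mu\Big)\sum_{t=1}^T\mathbb E|q(t)|\le12\mu^2VT, \tag{11}$$

$$R^*-R_T\le\frac{5\mu^2N}{V}+\frac\lambda N\langle\mathcal R\rangle+6\mu\sqrt{JV/T}. \tag{12}$$

*Proof.* Put $P=V^{-1}\sum_{t\le T}\sum_j\mu_j\mathbb Eq_j(t)$. Let $B$ be the expected sum of the prices $\pi_j$ over all tasks of clients arriving by slot $T$. The queue recursion gives

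$$\tfrac12\|q(t+1)\|_2^2-\tfrac12\|q(t)\|_2^2\le\sum_jq_j(t)(A_j(t)-\mu_j)+\tfrac12(n(t)^2+\mu^2).$$

A task assigned to $j$ in slot $t$ has $q_j(t)\le V\pi_j+D$. Summing over $t$ and using (8),

$$\tfrac12\mathbb E\|q(T+1)\|_2^2+VP\le VB+5\mu^2NT. \tag{13}$$

By (7), each task's price is at most $\sum_k(\mu_k/\mu)\pi_k+1+\zeta$. The arrival in slot $t$, her class and her task count are independent of $q(t)$. Therefore

$$B\le(\lambda/\mu)P+\lambda T+6\mu^2NT/V.$$

Substituting in (13) and using $\mu_j\ge1$ proves (11).

For each client, summing over her tasks,

$$\sum c_j=a\max_k(c_k-\pi_k)+\sum\pi_j-\mathcal R.$$

Bound the maximum from below by its average under an optimal solution of (3). The same independence shows that the tasks of clients arriving by $T$ have total expected value at least

$$TR^*-P+B-(\lambda T/N)\langle\mathcal R\rangle.$$

By (13), $B-P\ge-5\mu^2NT/V$. In expectation, at most $\lambda N$ of these tasks are unreleased after slot $T$. By (11), at most $5\mu\sqrt{JVT}$ are still queued. This proves (12) for $T\ge V$. For $T<V$ it follows from $R^*\le\mu$. □

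The next estimates are proved in Appendix A.1.

**Lemma 6.** *Under either policy, $\langle Q\rangle\le\beta V$, $\langle Ma\rangle\le\beta N$, $\langle\ell^3\rangle\le\beta\log^3N$, and*

$$\big\langle\sqrt\ell\,M(1+a/N+Q/V)\big\rangle\le\beta\sqrt{\log N}.$$

### 6.3 Bounding the Feedback from a Run

**Lemma 7.** *Under Algorithm 1, consider a run of length $s$ that the client completes. Let $Z$ be the number of its tasks served by the end of the run, and put*

$$\phi(s)=\frac{s}{8M^2}F\Big(\frac{s}{4Q}\Big).$$

*Given the conditioning of $\mathbb E_0$ and the history before the run, $\mathbb P\{Z<\phi(s)\}\le2e^{-\phi(s)/4}$.*

*Proof.* Mark the $s$ batches that join her server during the run. Each contains one of her tasks and at most $M$ tasks in all. Call the service of a marked task during the run a *hit*, and put $p=F(s/(4Q))$.

As long as at most $s/4$ hits have occurred, at least $s/4$ marked tasks are waiting in each of the last $s/2$ slots. They are the newest tasks in the queue. By (2), the first service of such a slot is a hit with probability at least $p$. By (10), fewer than $sp/4$ hits occur with probability at most $e^{-sp/16}$.

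Otherwise, at least $k=\lceil sp/(4M)\rceil$ distinct batches are hit. The internal order of a batch affects nothing before its first hit, so we may draw it at that moment. Each first hit then serves her task with conditional probability at least $1/M$. By (10), the probability that $k$ first hits occur and fewer than $k/(2M)$ of them serve her is at most $e^{-k/(8M)}$.

Finally, $k/(2M)\ge\phi(s)$, and both failure probabilities are at most $e^{-\phi(s)/4}$. □

*Proof of Theorem 1.* The queue bound follows from (11). It remains to bound $\mathcal R$.

A run begun at age $h$ has length at most $h+2$. By (9), runs begun at bad ages contribute at most $\sum_{h\ge1}4J(h+2)/h^3\le17J$ to $\mathbb E_0\mathcal R$.

Fix a server $j$. Let $Z_r$ be the variable of Lemma 7 for her $r$-th run there, with $Z_0=0$. Suppose that the last run at $j$ not begun at a bad age is run $r+1$. Her first $r+1$ runs there contain at most $2^{r+2}$ tasks, and $f_j\ge Z_r$ when run $r+1$ begins. By (9), together they contribute at most

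$$16\sqrt\ell\ \frac{2^r}{\sqrt{1+Z_r}}.$$

For $r\ge1$ with $2^r\le a$, put $\phi_r=\phi(2^r)$, and let $\Gamma=\max_r2^r/\sqrt{1+\phi_r}$. Empty maxima are zero. By Lemma 7, the maximum over completed runs satisfies

$$\mathbb E_0\max_{r\ge1}\frac{2^r}{\sqrt{1+Z_r}}\le\Gamma+2\sum_r2^re^{-\phi_r/4}.$$

Terms with $\phi_r\le1$ have $2^r\le\sqrt2\,\Gamma$, so their sum is at most $2\sqrt2\,\Gamma$. Every other term is at most $\Gamma\sqrt{1+\phi_r}\,e^{-\phi_r/4}$. Since $\phi_{r+1}\ge2\phi_r$, these terms also sum to at most an absolute constant times $\Gamma$.

By (5),

$$\Gamma\le\sqrt8\,M(1+a/N+4Q/V)\,N\psi(V).$$

Also $N\psi(V)\ge N/\sqrt{1+N}\ge1$. Summing over the $J\le\mu$ servers gives

$$\mathbb E_0\mathcal R\le\beta\sqrt\ell\,M(1+a/N+Q/V)\,N\psi(V).$$

Lemma 6 and (12) complete the proof. □

### 6.4 The Lower Bound

A burst of tasks must either be sent to the worthless third server or create a long queue at a useful one. In the second case, new clients learn little about that server. The following lemma, proved in Appendix A.2, supplies the bursts.

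**Lemma 8.** *There is an absolute constant $b\ge4$ with the following property. Let $K\ge N$, $L=\lceil bK^2/N\rceil$, $1\le\lambda\le2$ and $(2-\lambda)L\le K$. Then, in any $L$ consecutive slots, at least $2L+3K$ tasks are released with probability at least $1/4$.*

*Proof of Theorem 2.* Put $K=21V$ and take $L$ from Lemma 8. Choose $\delta$ small enough that the hypotheses imply $(2-\lambda)L\le K$ and $T\ge2(L+N+1)$.

Sending each class to its best server puts load $\lambda/2\le1$ on each of servers 1 and 2, and is therefore optimal in (3). Define the *loss* of a task assigned to $j$ as $\max_kc_k-c_j$. If $\mathcal L$ is the expected total loss of tasks released by slot $T$, then

$$T(R^*-R_T)\ge\mathcal L.$$

*Step 1: Long queues or wasted tasks.* For $L<t\le T-N$, let $Y_t$ count the tasks sent to server 3 in slots $t-L,\dots,t-1$. Let $E_t$ be the event that $\max\{q_1(t),q_2(t)\}\ge K$ and at most 16 clients who arrived before $t$ are active in slot $t$.

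Servers 1 and 2 complete at most $2L$ tasks in those $L$ slots. A burst as in Lemma 8 therefore forces $Y_t\ge K$ or $\max\{q_1(t),q_2(t)\}\ge K$. By Markov's inequality, more than 16 earlier clients are active with probability at most $1/8$. Hence

$$\tfrac18\le\mathbb P(E_t)+\mathbb EY_t/K. \tag{14}$$

Each task sent to server 3 loses at least $1/2$, so $\sum_t\mathbb EY_t\le2L\mathcal L$.

*Step 2: The loss of a client who meets a long queue.* Condition on a history in $E_t$ and on an arrival in slot $t$. By symmetry, suppose that $q_1(t)\ge K$. Put $m=\lceil s\rceil$.

The new client has at least $m$ tasks with probability at least $(1-1/N)^N\ge1/4$. Independently, at most three more clients arrive in the next $m-1$ slots with probability at least $1/2$. Condition on both events, which are independent of her class.

During her first $m-1$ slots, at most 20 tasks are released per slot. Her tasks at server 1 therefore have rank at most $20s$, while that queue holds at least $K-s\ge20V$ tasks. By (2), she receives in expectation at most $sF(s/V)$ payoffs from server 1 before her $m$-th assignment.

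Let $\mathbb P_\pm$ be the laws of the observations and decisions up to that assignment when her payoff vector is $(\frac12\pm\epsilon,\frac12,0)$. The only conditional distributions that differ are those of her payoffs at server 1. Each such payoff contributes relative entropy

$$2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2.$$

The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16\epsilon^2sF(s/V)\le1$. By Pinsker's inequality, the server $j$ chosen for any one of her first $m$ tasks satisfies

$$\mathbb P_+\{j\ne1\}+\mathbb P_-\{j=1\}\ge1-1/\sqrt2>1/4.$$

Either error loses at least $\epsilon$. Each of the two classes has probability $1/4$, and the two conditioning events together have probability at least $1/8$. Her expected loss is therefore at least $\epsilon s/128$. An arrival has probability at least $1/N$, so

$$\sum_t\mathbb P(E_t)\le\frac{128N}{\epsilon s}\,\mathcal L.$$

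Summing (14) over at least $T/2$ slots now gives

$$\frac T{16}\le\mathcal L\Big(\frac{128N}{\epsilon s}+\frac{2L}K\Big).$$

Since $L/K$ is at most an absolute constant times $V/N$, the theorem follows. □

## 7 Conclusion

When tasks must be assigned on release, the service order determines the worst-case cost of learning through equation (1). No assignment policy can make that cost vanish under FIFO, while LIFO suffices even for the standard queue-length based policy.

Several questions remain. Our bounds differ by a factor $O(\sqrt{\log N})$, and particular instances may admit smaller gaps than the worst case. Theorem 4 is a limit statement, so it would also be useful to know how large $V$ must be before the worthless server saturates.

## A Appendix

### A.1 Proof of Lemma 6

Write $M=1+m+m'$, where $m$ counts earlier clients active in slot $t_0$ and $m'$ counts later arrivals during her stay. The pair $(a,m')$ is independent of $(m,q(t_0))$. Each fixed moment of $m$, $m'$ and $a/N$ is bounded in terms of $\lambda$. Moreover,

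$$\ell\le\log N+a/N,\qquad Q/V\le|q(t_0)|/V+Ma/N,\qquad M\le(1+m)(1+m').$$

All four assertions therefore follow from $\langle(1+m)|q(t_0)|\rangle\le\beta V$. Since arrivals are independent of the past, it suffices to prove

$$\sum_{t\le T}\mathbb E[(1+n(t))|q(t)|]\le\beta VT.$$

Put $u_t=\mathbb E[n(t)|q(t)|]$, so that $u_1=0$. Given the history through the services of slot $t$, the mean of $n(t+1)$ is $(1-1/N)n(t)+\lambda/N$. Since $|q(t+1)|\le|q(t)|+n(t)$,

$$u_{t+1}\le(1-1/N)u_t+2\mu^2+(\lambda/N)\mathbb E|q(t+1)|.$$

Summing over $t<T$ gives $\sum_{t\le T}u_t\le2\mu^2NT+\lambda\sum_{t\le T}\mathbb E|q(t)|$. Now apply (11). □

### A.2 Proof of Lemma 8

Count only clients who arrive within the window. They release $\sum_{u=1}^L\xi_u$ tasks in it, where the $\xi_u$ are independent, and $\xi_u$ equals $\min\{a,u\}$ with probability $\lambda/N$ and zero otherwise. Since $\mathbb E\min\{a,u\}=N(1-(1-1/N)^u)$, the sum has mean at least

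$$\lambda L-\lambda N\ge2L-3K.$$

For $u\ge N$,

$$\operatorname{Var}\xi_u\ge\frac\lambda N\Big(1-\frac\lambda N\Big)\Big(\frac N2\Big)^2\ge\frac N8.$$

The sum thus has variance $\sigma^2\ge LN/16$. Also $\mathbb E|\xi_u-\mathbb E\xi_u|^3\le2\mathbb E\xi_u^3\le24N^2$.

By the Berry–Esseen theorem, the distribution function of the standardized sum differs from the standard normal one by at most an absolute constant times $24LN^2/\sigma^3=O(b^{-1/2})$. The level $2L+3K$ is at most $6K\le24\sigma/\sqrt b$ above the mean. It is therefore reached with probability at least $\frac12-O(b^{-1/2})$, which exceeds $1/4$ for large $b$. □

### A.3 Proof of Theorem 3

Fix a client, a server $j$ and $1\le k<a$. On the event that she sends a $(k+1)$-st task to $j$, let $f_{j,k}$ be the value of $f_j$ at that moment.

In case (a), each of her first $k$ tasks at $j$ is served in its release slot with conditional probability at least $\eta/M$. Put $\phi=\eta k/(2M)$.

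In case (b), consider the slots of the last $\lceil k/2\rceil$ of those $k$ assignments. As long as at most $k/4$ of her tasks at $j$ have been served, at least $k/4$ are waiting. The first service of the slot is then hers with probability at least $k/(4Q)$. Put $\phi=k^2/(16Q)\le k/4$.

In either case, (10) bounds the probability that the $(k+1)$-st task is sent with $f_{j,k}<\phi$ by $e^{-\phi/4}$. Consequently

$$\mathbb E_0\big[(1+f_{j,k})^{-1/2};\text{ the task is sent}\big]\le\phi^{-1/2}+e^{-\phi/4}\le2\phi^{-1/2}.$$

Add one for her first task at $j$ and sum over $k$. The total is at most $1+6\sqrt{Ma/\eta}$ in case (a), and $1+8\ell\sqrt Q$ in case (b). She has at most $3J$ bad ages in expectation. By (9), the two cases give, respectively,

$$\mathbb E_0\mathcal R\le a\zeta+\beta\sqrt{\ell Ma/\eta},\qquad\mathbb E_0\mathcal R\le a\zeta+\beta\ell^{3/2}\sqrt Q.$$

Apply the Cauchy–Schwarz inequality, Lemma 6, (8) and (12). □

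### A.4 Proof of Theorem 4

Take $\mu_1\ge3$. The active clients, their ages and observations, and the ranked queue contents, all recorded before each slot's arrival, form a countable Markov chain. Let $\tau$ be its return time to the empty state. We first show that $\mathbb E\tau\to\infty$ as $V\to\infty$.

*Step 1: A long queue can form.* Fix a large integer $H$. Suppose that clients arrive in slots 1, 2 and 3, each with exactly $H$ tasks, that nobody else arrives through slot $H+2$, and that their first $H$ payoffs at each server are zero. This event has positive probability, independent of $V$.

On this event, $q_1=0$, $q_2\le3H$, and the indices (4) range over a finite set. For large $V$, a client therefore chooses server 1 only if $C_1\ge C_2$. Since her empirical means are zero, this implies $f_1\le\max\{f_2,2\log H\}$. If she sends $k$ tasks to server 1 in total, then

$$k-1\le\max\{H-k,\ 2\log H\}.$$

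For large $H$ this gives $k\le(H+1)/2$. Server 2 thus receives at least $3(H-1)/2$ tasks in $H+2$ slots.

Hence for every $K$ there is $p_K>0$ such that, for all large $V$, the following holds with probability at least $p_K$: before time $\tau$, the chain reaches a state with no active clients, $q_1=0$ and $q_2\ge2K$.

*Step 2: The queue sustains itself.* Restart time in such a state, and draw a variable $W$ for server 2 in every slot. We define three objects that depend on neither $V$ nor the policy.

- An auxiliary queue $\overline q$ starts empty, receives every released task, and serves $\mu_1$ tasks per slot. It dominates $q_1$. A slot is *clear* if $\overline q$ is empty at its end.
- A client is *exposed* if $W\le D/K$ in some slot of her stay.
- For each client, $d$ is the least positive integer such that, for all $f\ge d$, the mean of her first $f$ payoffs at server 1 plus $\sqrt{2\log a/f}$ is at most $3/4$.

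The last index at which that mean exceeds $5/8$ has finite expectation, by Hoeffding's inequality. Therefore $\mathbb Ed\le128\log N+O(1)$.

Suppose that $K\le q_2(u)<V/4$ for all $u\le t$. A client's tasks have rank at most $D$ while she is active. If she is not exposed, she receives nothing from server 2 during her active slots up to $t$, so $C_2-q_2/V>3/4$. Once she has sent $d$ tasks to server 1 in clear slots, she has $C_1\le3/4$ and chooses server 2. The number of tasks sent to server 2 by slot $t$ is thus at least

$$S_t=\sum_{u\le t}n(u)\mathbf 1\{u\text{ clear}\}-\sum_{\text{arrivals by }t}\big(d+a\mathbf 1\{\text{exposed}\}\big).$$

After an almost surely finite time, the release process agrees with its stationary ergodic version, obtained by extending arrivals into the infinite past. In that version $\mathbb En=\lambda$ and $\mathbb En^2\le6$. The auxiliary server works at full rate in every slot that is not clear, so these slots have upper density at most $2/\mu_1$. The ergodic theorem and the Cauchy–Schwarz inequality give, almost surely,

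$$\liminf_{t\to\infty}\frac{S_t}t\ge\lambda-\sqrt{12/\mu_1}-\frac\lambda N\mathbb Ed-\frac\lambda N\mathbb E[a\mathbf 1\{\text{exposed}\}],$$

with expectations taken in the stationary version.

Choose $\mu_1$ and $N$ so that the first three terms together exceed 1. Since $F(0)=0$, every $W$ is positive almost surely. The last term therefore tends to zero as $K\to\infty$, by dominated convergence. For some $K$, then, $\inf_t(S_t-t)>-\infty$ almost surely. Because $S_t$ is nondecreasing in $K$, we can fix a larger $K$ such that

$$\mathbb P\{S_t-t\ge-K\text{ for all }t\}\ge1/2.$$

On this event, induction gives $q_2(t+1)\ge2K+S_t-t\ge K$ until $q_2$ reaches $V/4$. From there it needs at least $V/4$ slots to empty. Hence $\mathbb E\tau\ge p_KV/8$ for large $V$.

*Step 3: Server 2 almost never idles.* Start again from the empty system, with $\overline q$ defined from slot 1. Server 2 can idle in slot $t$ only if $q_2(t)=0$. Suppose also that $q_1(t)\le m$ and at most $m$ earlier clients are active. With probability at least

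$$\gamma_m=N^{-m}(1-\lambda/N)^{2m+1},$$

these clients all release their last task in slot $t$ and nobody arrives for $2m+1$ slots. The system is then empty at time $t+2m+1$.

The empty state has long-run frequency $1/\mathbb E\tau$. The expected fraction $I_T$ of slots in which server 2 idles therefore satisfies

$$\limsup_{T\to\infty}I_T\le\frac1{\gamma_m\mathbb E\tau}+\frac\lambda m+\sup_t\mathbb P\{\overline q(t)>m\}.$$

An initially empty queue whose stationary ergodic input has mean below its service rate is dominated by an almost surely finite stationary queue [Loy62]. The input of $\overline q$ is dominated by such an input, so the last term vanishes as $m\to\infty$. Letting first $V\to\infty$ and then $m\to\infty$ shows that $\limsup_TI_T\to0$.

By (11), the expected number of tasks served by slot $T$ is $\lambda T-o(T)$. Server 2 serves $(1-I_T)T$ of them, so

$$R_T=\tfrac12(\lambda-1+I_T)+o(1).$$

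The theorem follows. □
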